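# Scalable polynomial consensus laws on directed graphs are serial to leading order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serial consensus, introduced by Hansson and Tegling, coordinates $n$th-order integrators by making the closed loop a product of $n$ first-order consensus systems, each on its own graph. We ask whether any other law can be equally indifferent to the graphs. We consider linear time-invariant laws given by fixed polynomials in the Laplacians of $m$ independently chosen directed graphs, each with a spanning tree. A static law of this kind achieves consensus for all graphs and all weights if and only if it is serial, with factors built from nonnegative combinations of the Laplacians. For bounded weights, and laws that coordinate two agents, we give an exact criterion for scalable stability and show that unweighted graphs with at most one neighbor per agent are the worst case. Consensus on these graphs alone forces a static law to be serial up to terms of higher degree. It also forces the slow poles of a dynamic law to be serial to first order in the weights. As a consequence, serial consensus on two or more independent directed graphs has no size-independent gain margin in either direction.

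## I. Introduction

First-order consensus works on every directed graph with a spanning tree, with no tuning. Its conventional high-order extension does not. With fixed gains, it loses stability on large directed rings for order $n=2$, and on graph families with vanishing algebraic connectivity for $n\ge3$ [2]. On rings, using a different Laplacian for each derivative does not remove the obstruction for $n\geq 3$ [3].

Hansson and Tegling [1] resolved this by designing the closed loop
$$(sI+L_1)\cdots(sI+L_n)X(s)=U_{\rm ref}(s).$$
It achieves consensus whenever each Laplacian $L_k$ has a spanning tree. The graphs may be unrelated, and the Laplacians need not commute. The design was later extended to nonlinear and time-varying factors [4]. These results show that a product structure is sufficient. We ask whether it is necessary.

As an illustration, consider double integrators with
$$u=-g(L_1+L_2)\dot x-g\big(\beta L_1L_2+(1-\beta)L_2L_1\big)x. \tag{1}$$
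For $g=1$ and commuting Laplacians, every $\beta$ gives the same serial closed loop. For $\beta=1$ and connected undirected graphs, every $g>1/2$ gives consensus. Nevertheless, (1) works on all pairs of directed graphs with spanning trees only if $g=1$ and $\beta\in\{0,1\}$.

We prove three main results for laws that are fixed polynomials in several independently chosen directed Laplacians.

- Theorem 2 characterizes scalable stability under a degree bound, for laws that coordinate two agents. It reduces the question to unweighted graphs with at most one neighbor per agent.
- Theorem 3 shows that a static law that works on those graphs is serial to leading order. The law is exactly serial if it also works for unbounded weights, or if each feedback matrix has polynomial degree at most that of its serial counterpart.
- Theorem 6 extends the leading-order conclusion to the slow poles of dynamic controllers.

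For one Laplacian, stability reduces to a test on its eigenvalues [5]. The necessary conditions in [2], [3] rest on such modal decompositions, which are unavailable here. The closest algebraic work we know is that of Volčič [6]. He characterizes the noncommutative polynomials that are invertible on all tuples with positive definite imaginary parts, and shows that the irreducible Hermitian ones are affine. Directed Laplacians lead to a different domain, and our polynomials need not be Hermitian.

We borrow the link between factors of a polynomial and invariant subspaces of its linearization from Helton, Klep and Volčič [7]. Our bounded-semigroup arguments follow the methods of [8], [9].

Section II defines the class of laws. Section III contains the main results, Section IV gives examples, and Section V concludes. All lemmas are proved in the Appendix.

## II. Problem Setup

### A. Network model and definitions

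Consider $N\ge2$ agents. A weighted directed graph has an adjacency matrix $W\ge0$ with zero diagonal. If $W_{ab}>0$, we say that $a$ *follows* its neighbor $b$. The Laplacian is given by $(Lx)_a=\sum_bW_{ab}(x_a-x_b)$, and the *degree* of $a$ is $L_{aa}$. The graph has a spanning tree if some agent, called a root, can be reached from every agent by repeatedly passing to a neighbor.

Fix $m\ge1$. A *network* is a tuple $L=(L_1,\dots,L_m)$ of Laplacians on the same agents, each of whose graphs has a spanning tree. A network is *simple* if all edge weights equal one and each agent has at most one neighbor in each graph.

We write $\mathbf 1$ for a vector of ones, $e_j$ for a unit vector, $\rho$ for the spectral radius, and $\|\cdot\|_\infty$ for the maximum absolute row sum. RHP means the open right half plane. A *tuple* $Z$ consists of $m$ complex square matrices of equal size. It is *dominant* if
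$$\operatorname{Re}\,(Z_j)_{aa}>\sum_{b\ne a}|(Z_j)_{ab}|\quad\text{for all } j,a .$$

Let $z_1,\dots,z_m$ be noncommuting variables. For a word $w=j_1\cdots j_r$ of length $|w|=r$, put $z_w=z_{j_1}\cdots z_{j_r}$, with $z_\emptyset=1$. Matrix products $Z_w$ are defined likewise.

### B. Control structure

The agents obey $x^{(n)}=u$, and we set the reference to zero.

**Definition 1 (Static law).** A static law is a controller $u=-\sum_{k=0}^{n-1}a_k(L)x^{(k)}$, where the $a_k$ are real polynomials in $z_1,\dots,z_m$ without constant terms. We identify it with
$$p(s,z)=s^n+\sum_{k=0}^{n-1}s^ka_k(z).$$

The coefficients do not depend on the network. By [1, Lemmas 2 and 3], such a law is a relative feedback that can be implemented in $\max_k\deg a_k$ steps.

**Definition 2 (Serial law).** A *positive form* is a nonzero linear form $\ell(z)=\sum_j\lambda_jz_j$ with all $\lambda_j\ge0$. A static law is *serial* if $p=(s+\ell_1)\cdots(s+\ell_n)$ for positive forms $\ell_k$.

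To include observers, filters and integral action, we also use a wider class.

**Definition 3 (General law).** A law is a polynomial $\mathbf A(z)=\sum_wA_wz_w$ with real $\nu\times\nu$ coefficients. Its closed loop is
$$\dot\xi=\mathbf A(L)\xi,\qquad \mathbf A(L)=\sum_wA_w\otimes L_w .$$

Here $\nu$ counts the plant and controller states of one agent. For any tuple $Z$, put
$$F(s,Z)=\det\big(sI-\mathbf A(Z)\big).$$
A static law is a general law in companion form, and then $F(s,Z)=\det p(s,Z)$.

### C. Scalable stability

A law *achieves consensus* if the differences between the agents' states tend to zero from every initial condition. For static laws, this is $n$th-order consensus as defined in [1].

Let $\bar L_j$ be the map that $L_j$ induces on $\mathbb C^N/\operatorname{span}\mathbf 1$. We call the eigenvalues of $\mathbf A(\bar L)$ the *disagreement poles*. Consensus holds exactly when they all have negative real parts.

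**Definition 4 (Scalable stability [2]).** A law is scalably stable over a family of networks if it achieves consensus on every member.

If there are two agents and one follows the other with unit weight in every graph, then $\bar L=\mathbf 1$. Consensus on this simple network means that $\mathbf A(\mathbf 1)$ is Hurwitz.

### D. Two algebraic tools

The first tool is a standard linearization, known as Higman's trick; see [7].

**Lemma 1.** *Let $f=I_\nu+\sum_{1\le|w|\le q}f_wz_w$ have complex $\nu\times\nu$ coefficients. Let $\mathbf z$ be the block column with entries $z_wI_\nu$, $|w|<q$, starting with the empty word. There are matrices $C_j$, of a size depending only on $\nu,m,q$, such that*
$$\Big(I+\sum_jC_jz_j\Big)\mathbf z=\operatorname{col}(f,0,\dots,0) \tag{2}$$
*and $\det f(Z)=\det(I+\sum_jC_j\otimes Z_j)$ for every tuple $Z$.*

A set of $D\times D$ matrices is *irreducible* if its only common invariant subspaces are $0$ and $\mathbb C^D$. Every tuple is similar to a block triangular tuple with irreducible diagonal blocks.

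The second tool is Burnside's theorem [8]: a nonzero irreducible multiplicative semigroup spans $\mathbb C^{D\times D}$. Such a semigroup therefore contains a basis $S_1,\dots,S_{D^2}$, and there is a constant $\kappa$ with
$$\|X\|\le\kappa\sum_{k}|\operatorname{tr}(XS_k)|\quad\text{for all }X. \tag{3}$$
In particular, the semigroup is bounded if all its elements have spectral radius at most one.

## III. Main Results

We first identify the worst networks and then determine the structure they force on a law.

### A. Scalable stability under a degree bound

When $sI-\mathbf A(\mathbf 1)$ is invertible, there is a formal power series
$$\big(sI-\mathbf A(\mathbf 1-y)\big)^{-1}=\sum_wH_w(s)\,y_w \tag{4}$$
in noncommuting variables $y_1,\dots,y_m$.

**Theorem 2.** *Let $\mathbf A$ be a law with $\mathbf A(\mathbf 1)$ Hurwitz. The following are equivalent.*

*(i) No simple network has a disagreement pole in the RHP.*

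*(ii) $\sum_w\|H_w(s)\|\theta^{|w|}<\infty$ whenever $\operatorname{Re}s>0$ and $0<\theta<1$.*

*(iii) The law is scalably stable over all networks whose degrees are less than one.*

*Proof.* (iii)⇒(i). For a simple network $L$, apply (iii) to $hL$ and let $h\uparrow1$.

(i)⇒(ii). We proceed in four steps.

*Step 1: test networks.* Fix $r\ge2$. Call a word of length $r$ *mixed* if it contains two different letters. Assign a number $\zeta_w$ to each mixed word, and put $\zeta_w=0$ for the $m$ words $j^r$. Define matrices $P_j(\zeta)$, acting on vectors $(x_v)_{|v|<r}$, by
$$(P_jx)_v=x_{vj},\qquad\text{where } x_w:=\zeta_wx_\emptyset\ \text{ for }|w|=r. \tag{5}$$

Suppose that $\zeta_w=e^{2\pi ik_w/K}$ with integers $k_w$ for all mixed $w$. Take a leader with no neighbors, and agents $(v,b)$ with $|v|<r$ and $b\in\mathbb Z_K$. In graph $j$, let $(v,b)$ follow

- the agent $(vj,b)$, if $|vj|<r$;
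- the agent $(\emptyset,b+k_{vj})$, if $vj$ is mixed of length $r$;
- the leader, if $vj=j^r$.

A walk in graph $j$ reaches either the leader or some $(\emptyset,b)$, and from the latter it reaches the leader in $r$ steps. Each graph is thus a tree, and the network is simple.

The vectors with entry $x_ve^{2\pi ib/K}$ at $(v,b)$ and entry zero at the leader form a common invariant subspace that does not contain $\mathbf 1$. On it, $L_j$ acts as $I-P_j(\zeta)$. By (i), $\mathbf A(I-P(\zeta))$ has no RHP eigenvalue.

For a second test, let graph $j$ be a directed ring on $K$ agents. In every other graph $l$, let all agents but the first follow the first. Then $\bar L_l=I$ for $l\ne j$. The eigenvalues of $\bar L_j$ are $1-\zeta$, where $\zeta^K=1$ and $\zeta\neq1$. Hence $\mathbf A(\mathbf 1-\zeta e_j)$ has no RHP eigenvalue for these $\zeta$.

*Step 2: extension to the polydisc.* Each test gives a matrix $M(\zeta)$ that depends polynomially on the parameters. By density and continuity, it has no RHP eigenvalue when all parameters have modulus one.

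For each integer $k\geq1$, the entire function $\operatorname{tr}e^{kM(\zeta)}$ is therefore bounded on that torus by the size of $M$. By the maximum principle, the same bound holds on the closed unit polydisc. A matrix whose powers have bounded traces has spectral radius at most one. Thus $M(\zeta)$ has no RHP eigenvalue on the closed polydisc.

*Step 3: a trace bound.* Fix $s$ in the RHP. Apply Lemma 1 to
$$f(y)=\big(sI-\mathbf A(\mathbf 1)\big)^{-1}\big(sI-\mathbf A(\mathbf 1-y)\big),$$
and put $T_j=-C_j$. By Step 2, $I-\sum_jT_j\otimes P_j(\zeta)$ is invertible on the closed polydisc.

With the convention in (5), its kernel equations are $x_v=\sum_jT_jx_{vj}$. They reduce to $x_\emptyset=\sum_{|w|=r}\zeta_wT_wx_\emptyset$. So $1$ is never an eigenvalue of $\sum_w\zeta_wT_w$. Since $\zeta$ may be multiplied by any number in the closed unit disc,
$$\rho\Big(\sum_{w\text{ mixed}}\zeta_wT_w\Big)<1\quad\text{whenever all }|\zeta_w|\le1 .$$
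The second test gives $\rho(T_j)<1$ in the same way.

Both bounds pass to each irreducible diagonal block of $T$. Consider one such block, of size $D$, and denote it again by $T$. Choose the $\zeta_w$ to cancel the phases of the traces, and add the $m$ unmixed words. This gives
$$\sum_{|w|=r}|\operatorname{tr}T_w|\le(m+1)D\quad\text{for all }r\ge1. \tag{6}$$

*Step 4: absolute convergence.* If the block is nonzero, apply (3) to the semigroup it generates. Each $S_k$ is a word in $T$, so (6) gives
$$\sum_{|w|=r}\|T_w\|\le\kappa(m+1)D^3 .$$
Consider the Banach algebra of series with finite norm $\sum_w|c_w|\theta^{|w|}$, where $0<\theta<1$. We have shown that each diagonal block of $I-\sum_jT_jy_j$ is invertible over this algebra, with inverse $\sum_wT_wy_w$. For a zero block this is trivial. Hence the whole block triangular matrix is invertible over it. By (2), $f^{-1}$ is the leading block of the inverse in the original basis. This proves (ii).

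(ii)⇒(iii). The matrices $P_j=I-L_j$ are stochastic with positive diagonals. We use a standard argument [10] to show that every product of $mN$ of them has a positive column.

Some $P_j$ occurs at least $N$ times in such a product. Consider the column indexed by a root of graph $j$. Its support never shrinks under left multiplication by a factor, and it grows under each multiplication by $P_j$ until it is full.

Each of these finitely many products strictly contracts the seminorm $\max_{a,b}|x_a-x_b|$. Therefore $\|\bar P_w\|\le c\,\alpha^{|w|}$ for some $c$ and some $\alpha\in(0,1)$.

By (ii), the series (4) converges absolutely at $y=t\bar P$ when $|t|<1/\alpha$. Thus $F(s,I-t\bar P)\ne0$ for these $t$ and all $s$ in the RHP. Let $s$ tend to a point $s_0$ of the imaginary axis. By Hurwitz's theorem, $F(s_0,I-t\bar P)$ either has no zero in $|t|<1/\alpha$ or vanishes identically. It is nonzero at $t=0$ because $\mathbf A(\mathbf 1)$ is Hurwitz. Taking $t=1$ shows that $\mathbf A(\bar L)$ is Hurwitz. ∎

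**Remark 1.** Any other degree bound $c$ is handled by replacing $z$ with $cz$. For $m=1$, the theorem is the eigenvalue test of [5] on the disc $|1-\lambda|<1$. The growth rate of $\sum_{|w|=r}\|T_w\|$ is the $1$-norm joint spectral radius of [11].

If $Z$ is dominant, then $\|I-\epsilon Z_j\|_\infty<1$ for small $\epsilon>0$, so (4) converges at $y=I-\epsilon Z$ under (ii). Hence every law that is scalably stable over simple networks satisfies
$$F(\cdot,\epsilon Z)\text{ has no RHP root, for each dominant $Z$ and all small }\epsilon>0. \tag{7}$$

### B. Uniqueness of serial consensus

**Theorem 3.** *Let $p$ be a static law of order $n$.*

*(a) If $p$ is scalably stable over simple networks, there are positive forms $\ell_k$ such that*
$$p=(s+\ell_1)\cdots(s+\ell_n)+\big(\text{terms } s^kz_w\text{ with }k+|w|>n\big). \tag{8}$$

*(b) The following are equivalent:*

1. *$p$ is serial;*
2. *$p$ is scalably stable over all networks, with no bound on the weights;*
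3. *$p$ is scalably stable over simple networks, and $\deg a_k\le n-k$ for all $k$.*

The proof uses two lemmas.

**Lemma 4.** *Let a law be scalably stable over simple networks, and let $\|Z_j-I\|_\infty<1/2$ for all $j$. As $t\to0$, every root branch of $F(\cdot,tZ)$ that tends to zero is either identically zero or equals $\sigma t+o(t)$ with $\sigma\ne0$. If the law is scalably stable over all networks, then all roots are also $O(t)$ as $t\to\infty$.*

**Lemma 5.** *Suppose that $sI+\sum_jC_j\otimes Z_j$ is invertible for all $s$ in the RHP and all dominant $Z$. Then the $C_j$ are simultaneously similar to triangular matrices with nonnegative real diagonal entries.*

*Proof of Theorem 3.* (a) Since $p(\cdot,\mathbf 1)$ is Hurwitz, $a_0(\mathbf 1)\ne0$.

Assign the *slope* $|w|/(n-k)$ to each term $s^kz_w$ of $p$ with $k<n$. Let $\gamma$ be either the smallest or the largest slope, and let $p_\gamma$ consist of $s^n$ and the terms of slope $\gamma$. Then
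$$t^{-\gamma n}p(t^\gamma s,tZ)\to p_\gamma(s,Z), \tag{9}$$
as $t\downarrow0$ for the smallest slope, and as $t\to\infty$ for the largest.

We claim that $\det p_\gamma(\cdot,Z)$ has a nonzero root for some $Z$ with all $\|Z_j-I\|_\infty<1/2$. Let $h(z)$ be the coefficient of the lowest power of $s$ in $p_\gamma$. It is nonzero and homogeneous of some degree $r\ge1$. It suffices to make $\det h(Z)\neq0$.

For the tuple $(Z_jx)_a=t_{a,j}x_{a+1}$, $a\in\mathbb Z_r$, the matrix $h(Z)$ is diagonal. Each diagonal entry is a nonzero polynomial in the $t_{a,j}$, because different words give different monomials. So $\det h$ is a nonzero polynomial on tuples of size $r$, and it cannot vanish on an open set. This proves the claim.

By (9), $\det p(\cdot,tZ)$ has a root of exact order $t^\gamma$. Lemma 4 now shows that the smallest slope is $1$. Thus $p$ is the homogeneous polynomial $p_1$ of degree $n$, plus terms of higher degree.

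Put $f(z)=p_1(1,z)$, so that $p_1(s,z)=s^nf(z/s)$. Since $a_0(\mathbf 1)\neq0$, no root of $p(\cdot,t\mathbf 1)$ vanishes identically. By Lemma 4, their product $\pm a_0(t\mathbf 1)$ has exact order $t^n$. Hence $\deg f=n$. Moreover, (7), (9) and continuity of roots give
$$\det f(Z/s)\ne0\quad\text{for $s$ in the RHP and dominant }Z. \tag{10}$$

Apply Lemma 1 to $f$ with $q=\deg f$. By (10) and Lemma 5, the resulting matrices have a common left eigenvector $b$, with $b^TC_j=\lambda_jb^T$ and $\lambda_j\ge0$. Multiplying (2) by $b^T$ gives
$$(1+\ell)\,f'=b_\emptyset f,\qquad \ell=\sum_j\lambda_jz_j,\quad f'=\sum_{|w|<q}b_wz_w\ne0 .$$
A product of nonzero noncommutative polynomials is nonzero, and their degrees add. So $b_\emptyset\ne0$, and we normalize $b_\emptyset=1$. It follows that $\ell\ne0$, $f'(0)=1$ and $\deg f'=\deg f-1$.

The factor $f'$ inherits (10). Repeating the argument gives $f=(1+\ell_1)\cdots(1+\ell_n)$, which proves (8).

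(b) If $p$ is serial, each $\ell_k(L)$ is a Laplacian with a spanning tree. Each $\ell_k(\bar L)$ then has its spectrum in the RHP, so consensus holds, as in [1, Theorem 4]. Hence 1 implies 2.

If 2 holds, apply the claim above to the largest slope. By the last part of Lemma 4, that slope is at most $1$, which gives 3. Finally, 3 implies 1 by (a). ∎

**Remark 2.** By (8), the polynomial $a_0(t\mathbf 1)$ has degree at least $n$. When all graphs are the same long directed path, the position feedback therefore reaches at least $n$ steps. No static polynomial law that works on all simple networks can improve on the range in [1, Proposition 1].

### C. Dynamic controllers

Implementations with observers were proposed in [1] as future work. Additional controller states do not remove the serial structure of the slow poles.

**Theorem 6.** *Let $\mathbf A$ be scalably stable over simple networks, and let $0$ be an eigenvalue of $\mathbf A(0)$ of algebraic multiplicity $n_0$. There are positive forms $\ell_1,\dots,\ell_{n_0}$ with the following property. For each network $L$, consider the $n_0N$ eigenvalues of $\mathbf A(\epsilon L)$ that tend to zero as $\epsilon\downarrow0$. After division by $\epsilon$, they converge, with multiplicities, to the eigenvalues of $-\ell_1(L),\dots,-\ell_{n_0}(L)$.*

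The proof needs a closure property familiar from the invariant theory of matrices [12].

**Lemma 7.** *Let $C^{(k)}$ be a sequence of tuples of fixed size. Suppose that $\det(I+\sum_jC_j^{(k)}\otimes Z_j)$ converges for every tuple $Z$. Then there is a tuple $C$ such that the limit equals $\det(I+\sum_jC_j\otimes Z_j)$ for every $Z$.*

*Proof of Theorem 6.* Write $\det(sI-\mathbf A(0))=s^{n_0}\chi(s)$, and consider tuples of any size $N\geq1$.

For $Z$ as in Lemma 4, exactly $n_0N$ roots of $F(\cdot,\epsilon Z)$ are $O(\epsilon)$, and the others remain bounded. Hence $F(\epsilon s,\epsilon Z)=O(\epsilon^{n_0N})$ on an open set of pairs $(s,Z)$. The polynomial $F$ therefore has no terms of total degree below $n_0N$, and the limit
$$F_0(s,Z)=\lim_{\epsilon\to0}\frac{F(\epsilon s,\epsilon Z)}{(\epsilon^{n_0}\chi(\epsilon))^N} \tag{11}$$
exists locally uniformly. It is homogeneous of degree $n_0N$ and monic in $s$. By (7) and Hurwitz's theorem, it has no RHP root when $Z$ is dominant.

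At $s=1$, the quotient in (11) equals $\det f_\epsilon(Z)$, where
$$f_\epsilon(z)=(\epsilon I-\mathbf A(0))^{-1}(\epsilon I-\mathbf A(\epsilon z)).$$
Lemmas 1 and 7, followed by homogeneity, give a tuple $C$ such that
$$F_0(s,Z)=s^{n_0N}\det\Big(I+s^{-1}\sum_jC_j\otimes Z_j\Big).$$
By Lemma 5, this equals $s^{n_0N}\prod_k\det(I+s^{-1}\ell_k(Z))$ for positive forms $\ell_k$, after zero forms are discarded.

Since $\mathbf A(\mathbf 1)$ is Hurwitz, no root of $F(\cdot,t\mathbf 1)$ vanishes identically. By Lemma 4, $F_0(\cdot,\mathbf 1)$ has $n_0$ nonzero roots, so there are exactly $n_0$ forms. Thus $F_0(s,Z)=\prod_{k=1}^{n_0}\det(sI+\ell_k(Z))$. Convergence of the roots follows from (11). ∎

### D. Gain margin

**Corollary 8.** *Let a static law be scalably stable over simple networks, and suppose that the forms in (8) are not all proportional. If the control signal is multiplied by any real $g\ne1$, consensus fails on some simple network.*

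*Proof.* Otherwise Theorem 3(a), applied to the rescaled law, gives positive forms $\ell_k'$ with
$$(1-g)s^n+g\prod_k(s+\ell_k)=\prod_k(s+\ell'_k).$$
Let the variables commute and substitute $s=-\ell_l$. Then $(1-g)(-\ell_l)^n=\prod_k(\ell'_k-\ell_l)$. By unique factorization, the nonzero form $\ell_1'$ is a multiple of $\ell_l$. This holds for every $l$, which is a contradiction. ∎

In particular, the corollary applies to the design $(s+z_1)\cdots(s+z_n)$ of [1] for every $n\ge2$.

## IV. Examples

### A. Second-order consensus on two rings

The law (1) is homogeneous. By Theorem 3, it is scalably stable over simple networks only if it is serial. With commuting variables, the proof of Corollary 8 gives $g=1$, and then $\{\ell_1,\ell_2\}=\{z_1,z_2\}$. Hence $\beta\in\{0,1\}$. The failure for $g=1$ and other $\beta$ cannot be detected on circulant graphs, whose Laplacians commute.

For $\beta=1$ and $g>1$, there is an explicit unstable simple network. Take agents $a_k,b_k$ with $k\in\mathbb Z_K$ and $K$ even.

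- In graph 1, $a_k$ follows $b_k$, and $b_k$ follows $b_{k-1}$.
- In graph 2, $a_k$ follows $a_{k-1}$, and $b_k$ follows $a_{k+K/2}$.

Put $\phi=2\pi/K$ and $\lambda=1-e^{-i\phi}$. On the Fourier mode $e^{i\phi k}$, the Laplacians act as
$$Z_1=\begin{bmatrix}1&-1\\0&\lambda\end{bmatrix},\qquad Z_2=\begin{bmatrix}\lambda&0\\1&1\end{bmatrix}.$$
With $\mu=\sqrt{g(g-1)}$, direct expansion gives
$$\det p(s,Z)=\big(s^2+g(1+\lambda)s+g\lambda\big)^2+\mu^2s^2 .$$
One factor is $s^2+(g+g\lambda-i\mu)s+g\lambda$. Its small root has real part
$$\frac{\mu\phi}{2g-1}+O(\phi^2),$$
which is positive for large $K$. For $g=2$ and $K=12$, the root is approximately $0.036-0.421i$. Doubling the gain thus destabilizes 24 identical agents.

### B. Undirected graphs

The restriction to directed graphs matters. For connected undirected graphs, each $\bar L_k$ is positive definite, so $\|s(sI+\bar L_k)^{-1}\|_2\le1$ for $\operatorname{Re}s\ge0$. As in the small-gain arguments of [1], the matrix
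$$g\prod_k(sI+\bar L_k)+(1-g)s^nI$$
is then invertible whenever $|1-g|<g$. Every gain $g>1/2$ gives consensus on these networks.

### C. Terms of higher degree

The remainder in (8) cannot be dropped. Take $m=1$ and
$$p=(s+z)(s+2z)+\tfrac15sz^2 .$$
If all degrees are at most one, the eigenvalues $\lambda$ of $\bar L$ satisfy $0<|\lambda|^2\le2\operatorname{Re}\lambda$ by Gershgorin's theorem. For $\operatorname{Re}s\ge0$,
$$\left|\frac{s\lambda^2}{(s+\lambda)(s+2\lambda)}\right|=\left|\frac{2\lambda^2}{s+2\lambda}-\frac{\lambda^2}{s+\lambda}\right|\le4<5 .$$
So $p$ is scalably stable over these networks. Its discriminant $z^2((3+z/5)^2-8)$ is not a square, so $p$ is not even a product of first-order polynomial laws. By Theorem 3(b), it fails on some network with larger degrees.

## V. Conclusion

Among static polynomial laws in independently chosen directed Laplacians, the serial laws are exactly those that achieve consensus on every network. Under a degree bound other laws exist, but their leading parts are serial, as are the slow poles of dynamic laws to first order. Unweighted graphs with at most one neighbor per agent already force this structure.

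The results do not cover agent-dependent coefficients, Laplacians constrained to be related to one another, or nonlinear and time-varying feedback. It also remains open to turn the criterion of Theorem 2 into a finite algebraic description of the admissible remainders in (8).

## Appendix

### Proof of Lemma 1

Define $I+\sum_jC_jz_j$ by its action on a block column $(x_v)_{|v|<q}$. Row $\emptyset$ is
$$x_\emptyset+\sum_j\sum_{|v|<q}f_{jv}z_jx_v,$$
and row $jv$ is $x_{jv}-z_jx_v$. Substituting $x_v=z_vI_\nu$ gives (2).

Now evaluate at $Z$. Multiply on the right by the identity matrix with its first block column replaced by $\mathbf z(Z)$. This multiplier has determinant one. By (2), the product is block triangular. Its diagonal blocks are $f(Z)$ and the submatrix indexed by nonempty words. The latter is unit triangular when words are ordered by length. ∎

### Proof of Lemma 4

For $|\phi|\le\pi/3$, the tuple $e^{i\phi}Z$ is dominant, because $\cos\phi>\|Z_j-I\|_\infty$. By (7), $F(\cdot,tZ)$ has no RHP root for small $t$ on each ray $\arg t=\phi$.

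If the law is scalably stable over all networks, then (7) applies to $\mathbf A(cz)$ for every $c>0$. The required smallness of $\epsilon$ depends only on the tuple, so there is no RHP root anywhere on these rays.

By Puiseux's theorem, at zero or at infinity, every nonzero root branch has a leading term $\sigma t^\gamma$ with $\sigma\ne0$ and $\gamma$ rational. Every determination of $t^\gamma$ occurs for some root. It remains to exclude $\gamma>0$ with $\gamma\ne1$.

If $\gamma$ is not an integer, the determinations of $\sigma t^\gamma$ sum to zero. For all but finitely many $\phi$ they are not all imaginary, so one has positive real part. If $\gamma\ge2$ is an integer, the argument of $\sigma t^\gamma$ sweeps an interval of length at least $4\pi/3$ as $\phi$ varies, so it enters the RHP. Both cases give a contradiction. ∎

### Proof of Lemma 5

By continuity of eigenvalues, the hypothesis also holds when dominance is not strict. It passes to diagonal blocks, so assume that $C$ is irreducible of size $D$.

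If $D=1$, then $\operatorname{Re}(C_jz)\ge0$ whenever $\operatorname{Re}z\ge0$, and hence $C_j\ge0$. We show that $D\ge2$ is impossible. Write $C(\zeta)=\sum_j\zeta_jC_j$.

*Step 1: a bound on products.* For $s$ in the RHP and vectors $\zeta,\eta\in\mathbb C^m$ with $\operatorname{Re}\zeta_j\ge|\eta_j|$, put
$$B_s(\zeta,\eta)=(sI+C(\zeta))^{-1}C(\eta).$$
Given $M$ such pairs, the cyclic tuple $(Z_jx)_a=\zeta_j^ax_a-\eta_j^ax_{a+1}$, $a\in\mathbb Z_M$, is weakly dominant. The kernel equations of $sI+\sum_jC_j\otimes Z_j$ are $x_a=B_s(\zeta^a,\eta^a)x_{a+1}$. So the product of these $M$ matrices does not have the eigenvalue $1$.

We may multiply $\eta^1$ by any number in the closed unit disc. Hence every product of matrices $B_s$ with a common $s$ has spectral radius less than one.

*Step 2: $C(d)$ is invertible for $d\in(0,\infty)^m$.* The matrices $B_1$ generate an irreducible semigroup, since $B_1(\epsilon\mathbf 1,\epsilon e_j)/\epsilon\to C_j$. By Step 1 and (3), this semigroup is bounded. In particular,
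$$B_1(td,td_je_j)=(t^{-1}I+C(d))^{-1}d_jC_j$$
has a limit point $X$ as $t\to\infty$, and $C(d)X=d_jC_j$. The range of $C(d)$ thus contains the range of every $C_j$. It is a nonzero common invariant subspace, so it equals $\mathbb C^D$.

*Step 3: a compact group.* For $d\in(0,\infty)^m$ and $h\in\mathbb R^m$, put
$$K(d,h)=C(d)^{-1}(I+C(h)).$$
For $t>0$,
$$\lim_{k\to\infty}B_s(kd/t+ih,\;kd/t)^k=\exp\big(-tC(d)^{-1}(sI+iC(h))\big).$$
Letting $s\to i$ shows that every element of the semigroup $\mathcal S$ generated by the matrices $e^{-itK(d,h)}$ has spectral radius at most one. Letting $s\to-i$, with $-h$ in place of $h$, gives $\rho(e^{itK(d,h)})\le1$. Hence each $K(d,h)$ has real spectrum, and $|\det X|=1$ for all $X\in\mathcal S$.

A subspace invariant under $\mathcal S$ is invariant under all $K(d,h)$. It is then invariant under $C(d)^{-1}$ and $C(d)^{-1}C_j$, and so under every $C_j$. Thus $\mathcal S$ is irreducible, and it is bounded by (3).

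Its closure is a compact semigroup of invertible matrices. This closure is a group: for each element $X$, some sequence of powers $X^k$ with $k\ge2$ tends to $I$, and then $X^{k-1}\to X^{-1}$.

*Step 4: commutativity.* Averaging over this group gives an inner product in which all its elements are unitary. Every $K(d,h)$ is then self-adjoint.

Taking $h=0$ shows that every $C(d)$ is self-adjoint, and by linearity so is every $C_j$. The product $C(d)^{-1}C_j=K(d,e_j)-K(d,0)$ is self-adjoint as well, so its two self-adjoint factors commute. Since $d$ is arbitrary, the $C_j$ commute with one another. They therefore have a common eigenvector, which contradicts irreducibility. ∎

### Proof of Lemma 7

The tuples of the given size with the same determinant function as $C^{(k)}$ form a closed set, which is invariant under simultaneous similarity. Replace $C^{(k)}$ by an element of this set with minimal norm $\mu_k$. If a subsequence is bounded, any of its limit points proves the lemma.

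Otherwise, along a subsequence, $\mu_k\to\infty$ and $C^{(k)}/\mu_k\to E$. For a nonempty word $w=j_1\cdots j_r$, take the tuple indexed by $\mathbb Z_r$ whose only nonzero entries are $(Z_{j_a})_{a,a+1}=-t$. The corresponding determinant is $\det(I-t^rC_w^{(k)})$. It converges for every $t$, so the eigenvalues of $C_w^{(k)}$ stay bounded. Hence $E_w$ is nilpotent.

By Levitzki's theorem [8], a semigroup of nilpotent matrices can be simultaneously put in strictly triangular form. A further diagonal scaling gives a similarity $S$ with $\|S^{-1}ES\|<1/2$. Then $\|S^{-1}C^{(k)}S\|<\mu_k$ for large $k$ in the subsequence, which contradicts minimality. ∎
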